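# Sharp Convergence Rates for the Gibbs Sampler of the Generalized Labeled Multi-Bernoulli Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case convergence rate of the systematic-scan Gibbs sampler that truncates the generalized labeled multi-Bernoulli (GLMB) filtering density. The guarantee of Vo, Vo and Hoang needs a number of sweeps exponential in the number of hypothesized objects. We show that $O(1+\tau)$ sweeps halve the chi-squared divergence, where $\tau$ measures the competition for a single measurement, and that this order is optimal. The parameter $\tau$ ignores the largest likelihood ratio of each measurement and need not grow with the problem size. Up to logarithmic factors, the same number of sweeps gives convergence in total variation from every initial state. We also bound the number of sweeps needed to find all significant associations.

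## I. Introduction

A multi-object tracker must decide which measurements came from which objects, and there are far too many possibilities to list. In the GLMB filter [2], each possibility produces one term of the filtering density. Vo, Vo and Hoang [1] select the terms to keep with a Gibbs sampler that sweeps through the $P$ hypothesized objects in a fixed order. Their convergence result [1, Proposition 4] bounds the error after $t$ sweeps by $(1-2\beta)^{\lfloor t/2\rfloor}$, where $\beta$ is the smallest two-step transition probability. The chain has at least $2^P$ states, so $\beta\le 2^{-P}$ and this bound stays at or above $1/2$ for $t\le 2^{P-1}$. Shim et al. [3] reduced the cost of a sweep to $O(PM)$ for $M$ measurements. We know of no improved rate for this sampler in the tracking literature.

More is known about other chains with the same target, which is a weighted monomer-dimer model. Jerrum and Sinclair [5] proved polynomial mixing of a chain on matchings, and Oh et al. [4] applied their method to data association. For a graph with $n$ vertices and $m$ edges, the bounds were improved in [6], [7]. At fixed edge weight, random single-edge updates are now known to have relaxation time $O(m)$ [8] and mixing time $O(m\log^2 n)$ [9]. Chen and Liu [10] treat common independent sets of two matroids. These chains update in random order, and their bounds deteriorate with the largest weight, which in tracking can be very large even when the association is obvious. Permanent algorithms such as [11] cope with large weights, but by quite different procedures.

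Passing from a random order to a fixed one can cost a polynomial factor in the dimension [12], [14]. The closest result to ours is due to Blanca and Rafid [13]. Given a variance tensorization constant $C$, they show that a sweep contracts variance by $1-1/(1+C\Delta^2)$, where $\Delta$ is the maximum degree of the interaction graph. Their total variation bound is exponential in $\Delta$. Under the assumptions of [1], all objects interact, so $\Delta=P-1$.

We analyze the sampler of [1] without modifying it, for arbitrary weights and any scan order. We obtain an explicit contraction factor that depends only on the weights of the *rivals* for each measurement, and we show that its worst-case order is optimal. We also obtain a total variation bound that is logarithmic in $P$, with no assumption on degrees.

Section II fixes the setting. Section III gives the convergence bounds and their consequence for truncation. Section IV studies two scenarios, the second of which supplies the lower bound, and Section V concludes. The longer proofs are in the Appendix.

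## II. Background

### A. GLMB truncation

We use the notation of [1]. The children of one GLMB component are indexed by vectors $\gamma\in\{-1{:}M\}^P$ that are *positive 1-1*, meaning that no positive value is repeated. Object $i$ is absent if $\gamma_i=-1$, missed if $\gamma_i=0$, and otherwise generates measurement $\gamma_i$. The normalized weight of a child is
$$\pi(\gamma)\propto\prod_{i=1}^P\eta_i(\gamma_i).$$
We assume only that $\eta_i(j)\ge0$ and $\eta_i(-1)+\eta_i(0)>0$, so gating is allowed. The support of $\pi$ is denoted by $\Gamma$. Objects are also called *rows* and measurements *columns*.

A *sweep* redraws $\gamma_1,\dots,\gamma_P$ in turn from their conditionals under $\pi$. The $t$-sweep transition probability is $\pi^t(\gamma'|\gamma)$. The numbering of the rows is arbitrary.

Variances, norms and inner products are taken under $\pi$, and $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. For a distribution $\nu$ on $\Gamma$, write $\chi^2(\nu)=\operatorname{Var}(\nu/\pi)$ and $\mathrm{KL}(\nu)=\operatorname{Ent}(\nu/\pi)$.

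### B. Contention

For $j\in\{1{:}M\}$ define
$$\lambda_{ij}=\frac{\eta_i(j)}{\eta_i(-1)+\eta_i(0)},\qquad q_{ij}=\frac{\lambda_{ij}}{1+\lambda_{ij}}.$$
For each column $j$, fix a row $o_j$ that maximizes $\lambda_{ij}$ and call it the *owner*. The other rows are its *rivals*. The *contention* $\tau$ is defined by
$$S_j=\sum_{i\ne o_j}\lambda_{ij},\qquad C_j=\sum_{i\ne o_j}q_{ij},\qquad \tau=\max_j S_j(1+C_j).\tag{1}$$
It can be computed in $O(PM)$ operations.

Let $N$ be the largest of the following numbers: $3$; the row totals $1+\sum_{j\ge1}\lambda_{ij}$; the column totals $1+\sum_i\lambda_{ij}$; and the reciprocals of the nonzero $\lambda_{ij}$. Only $\ln N$ enters our bounds.

## III. Convergence of the Gibbs Sampler

Subsection III-A states the main result. Subsections III-B and III-C prove it, and Subsection III-D applies it to truncation.

### A. Main result

**Proposition 1.** *Let $\nu$ be any distribution on $\Gamma$, let $\nu_+$ be the distribution after one sweep, and put $T_*=1800(1+\tau)\ln N$. Then*
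$$\chi^2(\nu_+)\le\frac{24\tau}{1+24\tau}\,\chi^2(\nu),\tag{2}$$
$$\mathrm{KL}(\nu_+)\le\Big(1-\frac1{T_*}\Big)\mathrm{KL}(\nu).\tag{3}$$
*Moreover, for all $t\ge1$,*
$$\max_{\gamma,\gamma'\in\Gamma}|\pi^t(\gamma'|\gamma)-\pi(\gamma')|\le\max_{\gamma\in\Gamma}\|\pi^t(\cdot|\gamma)-\pi\|_{\rm TV}\le\sqrt{P\ln N}\;e^{-t/(2T_*)}.\tag{4}$$

The left side of (4) is the quantity bounded in [1]. By (2), it decays asymptotically at least as fast as $e^{-t/(2+48\tau)}$. With the implementation of [3], a sample within total variation $\epsilon$ of $\pi$ costs
$$O\big(PM(1+\tau)\ln N\,\ln(P\ln N/\epsilon)\big)$$
operations from any initial state.

*Remark.* Very small ratios need not inflate $N$. Suppose all ratios below $\lambda_0$ are set to zero. This does not increase $\tau$, and it changes both $\pi$ and each sweep by at most $PM\lambda_0$ in total variation. After its first sweep, the original chain uses a discarded ratio with probability at most $PM\lambda_0$. Its error after $t+1$ sweeps is therefore at most the right side of (4) for the reduced array, plus $(t+2)PM\lambda_0$.

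### B. An auxiliary generator

We first merge the values $-1$ and $0$ into one value $0$, with $\lambda_{i0}=1$. The merged process is the Gibbs sampler for
$$\pi(\gamma)=w(\gamma)/W,\qquad w(\gamma)=\prod_i\lambda_{i\gamma_i},$$
where $W$ is the normalizing constant. After a sweep, and given the merged state, the choices between $-1$ and $0$ are independent and have the same law as under $\pi$. So merging preserves $\chi^2$, $\mathrm{KL}$ and total variation after a sweep, and cannot increase them before it. It suffices to prove Proposition 1 for the merged chain, which we use from now on unless stated otherwise.

A *fibre* of row $i$ is a valid assignment $\sigma$ of the other rows. Its set $A$ of *available* values consists of $0$ and the columns $j$ unused by $\sigma$ with $\lambda_{ij}>0$. Put $z=\sum_{j\in A}\lambda_{ij}$. The operator $K_i$ averages a function over each fibre with probabilities $\lambda_{ij}/z$. It is an orthogonal projection, and updating row $i$ changes a density $f$ into $K_if$.

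A *subproblem* is obtained by deleting some rows and columns. A *move* is a pair $a=(i,\{j,l\})$ with distinct $j,l\in\{0{:}M\}$ and $\lambda_{ij}\lambda_{il}>0$. Deleting row $i$ and the positive values among $j,l$ gives a subproblem with state space $\Gamma_a$, normalizing constant $W_a$ and expectation $\mathbb E_a$. For $f$ on $\Gamma$, let $f^j$ be the function on $\Gamma_a$ obtained by setting $\gamma_i=j$. Write
$$\nabla_af=f^j-f^l,\qquad \|g\|_a^2=\frac{W_a}{W}\,\mathbb E_a[g^2].$$

The following weights remove the dependence on the owners:
$$u_{ij}=\begin{cases}0,&j=0,\\ \lambda_{ij}/(1+4S_j),&j\ge1,\ i=o_j,\\ -1/4,&j\ge1,\ i\ne o_j,\end{cases}\qquad s_{ij}=\frac1{1+2\max(u_{ij},0)}.\tag{5}$$
Subproblems inherit $\lambda$, $u$ and $s$ unchanged. Set $c_a=\lambda_{ij}\lambda_{il}\min(s_{ij},s_{il})$ and
$$\mathcal E(f)=\sum_a c_a\|\nabla_af\|_a^2=\langle f,Hf\rangle .$$
Here $-H$ generates the reversible continuous-time chain in which row $i$ jumps from $l$ to an available $j$ at rate $\lambda_{ij}\min(s_{ij},s_{il})$. This chain is irreducible, since every row can jump to $0$. It is used only in the analysis. Let $\mathcal E_a$ denote the corresponding form on $\Gamma_a$.

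**Lemma 2.** *In every subproblem and for every real $f$,*
$$\|Hf\|^2\ge\tfrac12\mathcal E(f)+\sum_a c_a\frac{W_a}{W}\,\mathcal E_a(\nabla_af).\tag{6}$$

The proof uses the discrete Bochner method of Boudou et al. [15]. That method was recently applied to matroids in [10], and to colorings, with similarly accelerated updates, in [16]. The choice (5) is specific to the present problem.

**Lemma 3.** *For every real $f$,*
$$\operatorname{Var}f\le2\,\mathcal E(f),\qquad \operatorname{Ent}(f^2)\le13\ln N\;\mathcal E(f).$$

The idea of applying a Bochner inequality to an extremal function is due to Rothaus [17]. Miao and Yin [9] obtain a comparable logarithmic factor for single-edge updates by polynomial approximation.

### C. Effect of one sweep

The next lemma bounds the energy left after a sweep by the progress made during it.

**Lemma 4.** *Let $f_+=K_P\cdots K_1f$. Then*
$$\mathcal E(f_+)\le12\tau\,(\operatorname{Var}f-\operatorname{Var}f_+),$$
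*and, if $f\ge0$,*
$$\mathcal E\big(\sqrt{f_+}\big)\le(2+132\tau)(\operatorname{Ent}f-\operatorname{Ent}f_+).$$

Estimates of this kind originate in the detectability lemma [19] and are used for Gibbs samplers in [13]. Those arguments charge every pair of interacting coordinates equally. Ours charges the interaction to individual columns, in proportion to the weights involved.

**Proof of Proposition 1:** Take $f=\nu/\pi$. Lemmas 3 and 4 give
$$\operatorname{Var}f_+\le24\tau(\operatorname{Var}f-\operatorname{Var}f_+),$$
which is (2). They also give
$$\operatorname{Ent}f_+\le13(2+132\tau)\ln N\,(\operatorname{Ent}f-\operatorname{Ent}f_+).$$
Since $1+13(2+132\tau)\ln N\le T_*$, this yields (3). Finally, $W\le N^P$ and $w(\gamma)\ge N^{-P}$, so a point mass has $\mathrm{KL}\le2P\ln N$. Iterating (3) and applying Pinsker's inequality gives (4). $\square$

### D. Truncation guarantee

For truncation, what matters is whether the chain visits the significant vectors. One of the initializations suggested in [1] is an optimal assignment. With that choice, the required number of sweeps depends on the problem only through $\tau$.

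**Proposition 5.** *Let $\epsilon,\delta\in(0,1)$. Start the original, unmerged sampler at a vector $\gamma^{(1)}$ of largest weight. If*
$$T\ge1+\frac{2+48\tau}{\epsilon}\,\ln\frac1{\epsilon^{3/2}\delta},$$
*then with probability at least $1-\delta$ the iterates $\gamma^{(1)},\dots,\gamma^{(T)}$ include every $\gamma$ with $\pi(\gamma)\ge\epsilon$.*

**Proof:** Let $K$ be the action of one sweep on densities. Applying (2) to small perturbations of the constant density extends it to all functions. Hence
$$\|Kg\|^2\le\|g\|^2-\frac{\operatorname{Var}g}{1+24\tau}.$$
Fix $\gamma$ with $\pi(\gamma)\ge\epsilon$. If $g(\gamma)=0$, Cauchy–Schwarz gives $\operatorname{Var}g\ge\epsilon\|g\|^2$, and so $\|Kg\|\le e^{-\epsilon/(2+48\tau)}\|g\|$.

Let $J$ set the value of a function at $\gamma$ to zero. The initial density $f$ has norm $\pi(\gamma^{(1)})^{-1/2}\le\epsilon^{-1/2}$. The probability of missing $\gamma$ is therefore
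$$\mathbb E[(JK)^{T-1}Jf]\le\epsilon^{-1/2}e^{-(T-1)\epsilon/(2+48\tau)}\le\epsilon\delta .$$
There are at most $1/\epsilon$ such vectors, and a union bound completes the proof. $\square$

## IV. Analytical Studies

This section examines two scenarios by calculation. The first shows when the bounds are independent of the problem size. The second shows that their dependence on $\tau$ is necessary.

### A. Separated objects

Suppose that the rivals for each measurement have total ratio $S_j\le1$. Then $\tau\le2$, and every sweep multiplies $\chi^2$ by at most $48/49$. This holds for all $P$ and $M$, however large the owners' ratios are, and even if every object interacts with every other. Proposition 5 then finds all children of probability at least $\epsilon$ in $O(\epsilon^{-1}\ln(1/(\epsilon\delta)))$ sweeps. If $\tau=0$, a single sweep gives an exact sample.

### B. Clustered objects

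Consider $B$ independent clusters. Each has $n$ objects that compete for one measurement with a common ratio $\lambda$. With $q=\lambda/(1+\lambda)$, the contention is
$$\tau=(n-1)\lambda\big(1+(n-1)q\big).$$
A single cluster is a weighted version of the discrete pyramid of Roberts and Rosenthal, whose slow mixing under systematic scans is discussed in [14]. We quantify it for all weights in the following range.

**Proposition 6.** *Let $n\ge4$ and $n\lambda\ge7$. In every scan order, the sweep kernel has an eigenvalue $\mu\ne1$ with*
$$|\mu|\ge1-60/\tau .$$
*If $\tau\ge120$, the worst-case total variation error is at least $1/2$ for all $t\le(\tau/240)\ln(B/16)$.*

The left side of (4) cannot decay faster than $|\mu|^t$. Thus the order $1/\tau$ of the rate in (2) is optimal. For large $B$, the mixing time given by (4) is optimal up to a factor $O(\ln N)$.

The growth with $n$ is caused by the fixed order. The random-scan sampler, considered for GLMB truncation in [3], does not suffer from it.

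**Proposition 7.** *Let $\lambda_{\max}=\max_{i,\,j\ge1}\lambda_{ij}$. For every weight array, the merged random-scan kernel $P^{-1}\sum_iK_i$ has spectral gap at least $1/\big(P(1+2\lambda_{\max})\big)$.*

This is within a factor of two of the truth for a single cluster. There, $1_{\{\gamma_1=1\}}-1_{\{\gamma_2=1\}}$ is an eigenfunction with eigenvalue $1-1/(P(1+\lambda))$. Such random row updates are also studied, at a fixed common weight and under the name of star updates, in [9].

## V. Conclusions

The worst-case relaxation time of the GLMB Gibbs sampler is of order $1+\tau$ sweeps, where $\tau$ is the contention (1). The same order, up to logarithms, governs convergence from any initial state and the cost per significant association.

The constants are not optimized, and particular instances can converge much faster than the bounds indicate. We do not know whether the factor $\ln N$ in (3) can be removed. The multi-sensor and multi-scan samplers are not covered by our arguments.

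## VI. Appendix: Mathematical Proofs

**Proof of Lemma 2:** Fix a subproblem and a state $\gamma$. If $j$ is available to row $i$, let $\gamma^{i\to j}$ be $\gamma$ with its $i$th entry replaced by $j$, and put
$$x_{ij}=\lambda_{ij}\min(s_{ij},s_{i\gamma_i})\big(f(\gamma)-f(\gamma^{i\to j})\big).$$
Otherwise put $x_{ij}=0$. Then $Hf=\sum_{i,j}x_{ij}$, and
$$(Hf)^2=\sum_i\Big(\sum_jx_{ij}\Big)^2+\sum_{j\ge1}\sum_{i\ne k}x_{ij}x_{kj}+\sum_{i\ne k}\sum_{j,v}{}^{*}\,x_{ij}x_{kv},\tag{7}$$
where the starred sum omits the terms with $j=v\ge1$.

*The third sum.* A nonzero term involves two moves, $a=(i,\{j,\gamma_i\})$ and $b=(k,\{v,\gamma_k\})$, with no positive value in common. Together with the assignment $\zeta$ of the remaining rows, they span a square of four valid states. Let $f_{00},f_{10},f_{01},f_{11}$ be the values of $f$ at its corners.

For the ordered pair $(a,b)$, each corner contributes one product of two differences to the expectation. All four have the same coefficient $c_ac_bw(\zeta)/W$, and they add up to $(f_{00}-f_{10}-f_{01}+f_{11})^2$. Summing over $a$, $b$ and $\zeta$ shows that the expectation of the third sum is exactly the last term of (6).

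*The second sum.* Fix $j\ge1$. Omit terms with $\lambda_{ij}=0$, and take $x_{ij}=0$ for deleted rows. Cauchy–Schwarz applied to $x_{o_jj}=\sum_ix_{ij}-\sum_{i\ne o_j}x_{ij}$ gives
$$x_{o_jj}^2\le(1+4S_j)\Big[\Big(\sum_ix_{ij}\Big)^2+\sum_{i\ne o_j}\frac{x_{ij}^2}{4\lambda_{ij}}\Big].$$
Equivalently,
$$\Big(\sum_ix_{ij}\Big)^2\ge\sum_i\frac{u_{ij}}{\lambda_{ij}}x_{ij}^2.\tag{8}$$
The first two sums in (7) are therefore at least $\sum_iY_i$, where
$$Y_i=\sum_{j\ne v}x_{ij}x_{iv}+x_{i0}^2+\sum_{j\ge1}\frac{u_{ij}}{\lambda_{ij}}x_{ij}^2 .$$

*A single fibre.* Fix a row and one of its fibres, and drop the row index. Let $y_j$, $j\in A$, be the values of $f$ on the fibre, and let $s_{jl}=\min(s_j,s_l)$. We sum $Y_i$ over the current value $l\in A$ with weight $\lambda_l$.

Group the first part of $Y_i$ by triples $\{j,l,v\}$ of distinct values, labeled so that $s_j\le s_l\le s_v$. Such a triple contributes
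$$\begin{aligned}&2\lambda_j\lambda_l\lambda_v\big[s_j^2(y_j-y_l)(y_j-y_v)+s_js_l(y_l-y_v)^2\big]\\&\qquad\ge\lambda_j\lambda_l\lambda_v\,s_j^2\big[(y_j-y_l)^2+(y_j-y_v)^2+(y_l-y_v)^2\big].\end{aligned}\tag{9}$$
Keep only the triples containing $0$. Since $\lambda_0=1$ and $s_0=1\ge s_j$, they give at least $\lambda_j\lambda_ls_{jl}^2(y_j-y_l)^2$ for each pair of positive values. The term $x_{i0}^2$ gives the same expression for each pair containing $0$. The last part of $Y_i$ gives this expression multiplied by $u_j+u_l$, for every pair. The total is thus at least
$$\sum_{\{j,l\}\subseteq A}\lambda_j\lambda_ls_{jl}^2(1+u_j+u_l)(y_j-y_l)^2 .$$

Let $U=\max(u_j,u_l,0)$. Then $s_{jl}=1/(1+2U)$ and $1+u_j+u_l\ge\frac12+U$, so $s_{jl}(1+u_j+u_l)\ge\frac12$. Summing over fibres and rows gives $\sum_i\mathbb EY_i\ge\frac12\mathcal E(f)$. $\square$

**Proof of Lemma 3:** Applying (6) to eigenfunctions shows that, in every subproblem, the nonzero eigenvalues of $H$ are at least $1/2$. By irreducibility, this gives the first inequality.

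For the second, we use the following fact [18, Theorem 2.2.3], stated for generators by rescaling time. Let $\rho=\inf\mathcal E(f)/\operatorname{Ent}(f^2)$ for an irreducible reversible finite chain. Then either $\rho$ is half the spectral gap, or there is a positive nonconstant $g$ with
$$\|g\|=1,\qquad Hg=\rho\,g\ln g^2.$$

Among all subproblems with at least two states, including the full problem, choose one with the smallest $\rho$, and work in it. (If there is none, the lemma is trivial.) In the first alternative, $\rho\ge1/4$ and we are done. In the second, put $\phi_a=\max\{(g^j)^2,(g^l)^2\}$ for $a=(i,\{j,l\})$. The derivative of $x\ln x^2$ is $2+\ln x^2$, so the mean value theorem gives
$$\|Hg\|^2=\rho\langle Hg,\,g\ln g^2\rangle\le\rho\sum_ac_a\frac{W_a}{W}\,\mathbb E_a\big[(\nabla_ag)^2(2+\ln\phi_a)\big].\tag{10}$$
By the minimality of $\rho$ and the variational formula for entropy,
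$$\mathcal E_a(\nabla_ag)\ge\rho\operatorname{Ent}_a\big((\nabla_ag)^2\big)\ge\rho\,\mathbb E_a\big[(\nabla_ag)^2(\ln\phi_a-\ln\mathbb E_a\phi_a)\big].\tag{11}$$
This also holds when $\Gamma_a$ has a single state, since all three terms then vanish.

Deleting one row or column divides the normalizing constant by at most $N$, so $W/W_a\le N^3$. Since $\|g\|=1$,
$$\mathbb E_a\phi_a\le\frac{W}{W_a}\Big(\frac1{\lambda_{ij}}+\frac1{\lambda_{il}}\Big)\le2N^4 .$$
Substitute (11) into (6) and compare with (10). The terms containing $\ln\phi_a$ cancel, leaving
$$\tfrac12\mathcal E(g)\le\rho\,\big(2+\ln(2N^4)\big)\mathcal E(g).$$
As $\mathcal E(g)>0$ and $N\ge3$, we get $1/\rho\le4+2\ln2+8\ln N\le13\ln N$. $\square$

**Proof of Lemma 4:** Put $f_0=f$ and $f_k=K_kf_{k-1}$. We treat the two inequalities together. Let $\Phi(x)=x$ in the variance case and $\Phi(x)=\sqrt x$ in the entropy case. Let $R$ be the total decrease in variance, respectively entropy, from $f_0$ to $f_P$.

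*Step 1: removing one value from a fibre.* Fix a fibre $\sigma$ of row $k$. Let $p_v=\lambda_{kv}/z$ for $v\in A$, and let $y_v$ be the values of $f_{k-1}$. Let $m$ be their mean and $V$ their variance, respectively entropy, under $p$. Then
$$R=W^{-1}\sum_k\sum_\sigma w(\sigma)\,zV.$$
For positive $l\in A$, let $m_l$ be the mean conditional on $v\ne l$. Note that
$$p_l\le q_{kl},\qquad(1-p_l)(m-m_l)=p_l(y_l-m).$$
We classify each such $l$ as regular or exceptional, and find $d_l,d_l'\ge0$ such that
$$\begin{aligned}(1-p_l)\big(\Phi(m)-\Phi(m_l)\big)^2&\le p_ld_l&&\text{for regular }l,\\0\le(1-p_l)(m-m_l)&\le d_l'&&\text{for exceptional }l.\end{aligned}\tag{12}$$
Any $d_l$ or $d'_l$ not specified below is zero.

In the variance case, every $l$ is regular and $d_l=p_l(y_l-m)^2/(1-p_l)$. Cauchy–Schwarz gives $d_l\le V$. Hence $d_l=p_l(y_l-m)^2+p_ld_l$ sums to at most $2V$.

In the entropy case we may assume $m>0$. Let $\psi(x)=x\ln x-x+1$ and $V_v=mp_v\psi(y_v/m)$, so that $V=\sum_vV_v$. We use three bounds:
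$$(\sqrt x-1)^2\le\psi(x),\qquad(x-1)^2\le4\psi(x)\ \ (x\le5),\qquad x-1\le\psi(x)\ \ (x\ge5).$$
The first holds because the difference equals $2\sqrt x\,\psi(\sqrt x)$. The other two hold because $\psi(5)>4$, while $\psi(x)/(x-1)^2$ is decreasing and $\psi(x)/(x-1)$ is increasing. There are three cases.

- If $y_l>5m$, call $l$ exceptional and take $d_l'=V_l$.
- If $y_l\le5m$ and $p_l\le\frac12$, call $l$ regular and take $d_l=8V_l$. Here (12) follows from $(\sqrt m-\sqrt{m_l})^2\le(m-m_l)^2/m$.
- If $y_l\le5m$ and $p_l>\frac12$, call $l$ regular and take $d_l=2V$. Here the left side of (12) is at most $(1-p_l)m\psi(m_l/m)\le V$, by Jensen's inequality.

The last case occurs for at most one $l$. So $\sum_ld_l\le10V$ and $\sum_ld_l'\le V$.

Define $D_{kl}=W^{-1}\sum_\sigma w(\sigma)zd_l$, and define $D_{kl}'$ likewise from $d_l'$. We have shown that
$$\begin{aligned}&\textstyle\sum_{k,l}D_{kl}\le2R,\quad D'_{kl}=0&&\text{(variance)},\\&\textstyle\sum_{k,l}D_{kl}\le10R,\quad\sum_{k,l}D_{kl}'\le R&&\text{(entropy)}.\end{aligned}\tag{13}$$

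*Step 2: following one move through the sweep.* Fix $a=(i,\{j,l\})$, and let $K_k^a$ be the update of row $k$ in the subproblem $\Gamma_a$. Since $f_i$ does not depend on row $i$, we may define
$$g_i=f_i^j=f_i^l,\qquad g_k=K_k^ag_{k-1}\quad(k>i).$$
Put $h_k=\|\Phi(f_k^j)-\Phi(g_k)\|_a$ and $h(i,j,l)=h_P$. Then $h_i=0$, and
$$\|\nabla_a\Phi(f_P)\|_a\le h(i,j,l)+h(i,l,j).\tag{14}$$
The function $(\Phi(x)-\Phi(y))^2$ is jointly convex, so for $k>i$,
$$\|\Phi(K_k^af_{k-1}^j)-\Phi(g_k)\|_a\le h_{k-1}.\tag{15}$$

The updates $K_k$ and $K_k^a$ differ only in that the latter forbids a positive value $l$. If $l=0$, then $f_k^j=K_k^af_{k-1}^j$, and hence $h(i,j,0)=0$.

Let $l\ge1$. The fibres of row $k$ in $\Gamma_a$ correspond to the fibres $\sigma$ of row $k$ in $\Gamma$ that have $\sigma_i=j$ and do not use $l$. Only those with $l\in A$ produce a difference. Such a fibre has mass $w(\sigma)z(1-p_l)/(W\lambda_{ij})$ in the norm $\|\cdot\|_a$, and on it
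$$f_k^j=m,\qquad K_k^af_{k-1}^j=m_l.$$
Using these masses, let $e_k^2$ be the sum of $(\Phi(m)-\Phi(m_l))^2$ over fibres where $l$ is regular. Let $e_k'$ be the sum of $m-m_l$ over fibres where $l$ is exceptional. Different values of $j$ give disjoint sets of fibres, so (12) yields
$$\sum_{j\ne l}\lambda_{ij}e_k^2\le q_{kl}D_{kl},\qquad\sum_{j\ne l}\lambda_{ij}e_k'\le D_{kl}'.\tag{16}$$

Starting from (15), replace $m_l$ by $m$ on the regular fibres and apply the triangle inequality. Then do the same on the exceptional fibres, where $m\ge m_l$ and therefore
$$(\sqrt m-\sqrt g)^2\le(\sqrt{m_l}-\sqrt g)^2+(m-m_l)\qquad\text{for all }g\ge0 .$$
This gives $h_k^2\le(h_{k-1}+e_k)^2+e_k'$. By induction,
$$h_P\le\sum_{k>i}e_k+\Big(\sum_{k>i}e_k'\Big)^{1/2}.$$
Let $Q_{il}=\sum_{k>i}q_{kl}$. Minkowski's inequality, (16) and Cauchy–Schwarz now give
$$\Big(\sum_{j\ne l}\lambda_{ij}h(i,j,l)^2\Big)^{1/2}\le\Big(Q_{il}\sum_kD_{kl}\Big)^{1/2}+\Big(\sum_kD_{kl}'\Big)^{1/2}.\tag{17}$$

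*Step 3: summing over moves.* Put $\hat\lambda_{il}=\lambda_{il}s_{il}$. Since $c_a\le\hat\lambda_{il}\lambda_{ij}$, and symmetrically in $j$ and $l$, (14) gives
$$\mathcal E(\Phi(f_P))\le2\sum_{l\ge1}\sum_i\hat\lambda_{il}\sum_{j\ne l}\lambda_{ij}h(i,j,l)^2.\tag{18}$$
By (5), the owner of column $l$ has $\hat\lambda_{il}\le\frac12+2S_l$, and it has $Q_{il}\le C_l$. Each rival has $\hat\lambda_{il}=\lambda_{il}$ and $Q_{il}\le1+C_l$. Using $C_l\le S_l\le\tau$, we obtain
$$\sum_i\hat\lambda_{il}Q_{il}\le\big(\tfrac12+2S_l\big)C_l+S_l(1+C_l)\le3\tau,\qquad\sum_i\hat\lambda_{il}\le\tfrac12+3\tau .$$
Insert these bounds, (13) and (17) into (18). In the variance case the result is $2\cdot3\tau\cdot2R=12\tau R$. In the entropy case, using $(x+y)^2\le2x^2+2y^2$, it is
$$4\big(30\tau+\tfrac12+3\tau\big)R=(2+132\tau)R.\qquad\square$$

**Proof of Proposition 6:** Consider one cluster, with its objects numbered in scan order, and put $\bar q=1-q$. Let state $i\le n$ mean that object $i$ holds the measurement, and state $n+1$ that nobody does.

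From state $i\le n$, a sweep ends in $k\in\{i{:}n\}$ with probability $q\bar q^{\,k-i}$, and otherwise in $n+1$. From state $n+1$ it has the same law as from state $1$. Suppose that $r\in\mathbb C$ satisfies
$$qr^n+\bar qr=1.\tag{19}$$
Backward induction from $i=n$ shows that $h(i)=r^i$ for $i\le n$, with $h(n+1)=r$, is an eigenfunction with eigenvalue $\mu=r^{-n}$.

We now locate a root, writing $\uppi$ for the circle constant. For $\alpha\in(0,\uppi/2]$ let $\omega=(2\uppi-\alpha)/n$, which lies in $(0,\uppi/2)$, and define
$$y=\frac{\sin\omega}{q\sin(\alpha+\omega)}e^{-\mathrm i\alpha},\qquad r=\frac{\sin\alpha}{\bar q\sin(\alpha+\omega)}e^{\mathrm i\omega}.$$
Then $qy+\bar qr=1$, and $r^n$ has the same argument as $y$. So (19) holds whenever $|r|^n=|y|$.

The ratio $|r|/|y|=\lambda\sin\alpha/\sin\omega$ tends to $0$ as $\alpha\to0$. It exceeds $1$ at $\alpha=\uppi/2$, because $\lambda\ge7/n>\omega$. Let $\alpha^*$ be the first point at which it equals $1$. There $|r|=|y|\ge1$, since $q|y|+\bar q|r|\ge1$, and so $|r|^n\ge|y|$. As $\alpha\to0$, we have $|r|\to0$ and $|y|\to1/q$. By continuity, some $\alpha\in(0,\alpha^*]$ gives a root of (19).

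At this root, $|r|\ge1$ and $\sin\alpha\le\omega/\lambda$. Taking real parts in $qy+\bar qr=1$ gives
$$q|y|\cos\alpha\le1-\bar q\cos\omega\le q+\bar q\omega^2/2 .$$
The eigenvalue $\mu=1/y$ is not real, and
$$|\mu|\ge\frac{\cos\alpha}{1+\omega^2/(2\lambda)}\ge1-\frac{\omega^2}{\lambda^2}-\frac{\omega^2}{2\lambda}\ge1-\frac{4\uppi^2}{n^2\lambda q}.$$
The hypotheses imply $nq\ge2$, so $\tau\le\frac32n^2\lambda q$ and $|\mu|\ge1-60/\tau$.

For the second claim, scale $h$ so that $\max|h|=1$, and start every cluster at a maximizer. Let $F$ be the sum of $h$ over the $B$ clusters. Under $\pi$, it has mean zero and variance at most $B$. After $t$ sweeps, its mean has modulus $B|\mu|^t$ and its variance is at most $B$. Chebyshev's inequality, applied to the event $|F|\ge B|\mu|^t/2$, bounds the total variation error below by
$$1-\frac{8}{B|\mu|^{2t}} .$$
If $\tau\ge120$ then $|\mu|\ge e^{-120/\tau}$, and the claim follows. $\square$

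**Proof of Proposition 7:** Repeat the proof of Lemma 2 with $u\equiv0$ and $s\equiv1$, so that (8) is trivial. This time keep all the triples in (9). For the resulting operator $H$ and any $g$,
$$\|Hg\|^2\ge\frac1W\sum_{i,\sigma}w(\sigma)\sum_{\{j,l\}\subseteq A}\lambda_{ij}\lambda_{il}\,\kappa_{jl}\,(g^j-g^l)^2,\qquad\kappa_{jl}=1+\sum_{v\in A\setminus\{0,j,l\}}\lambda_{iv}.$$
Note that $z\le\kappa_{jl}+2\lambda_{\max}\le(1+2\lambda_{\max})\kappa_{jl}$.

Given $f$ with mean zero, solve $Hg=f$. Cauchy–Schwarz applied to $\|f\|^2=\langle f,Hg\rangle$, together with the bound above, gives
$$\|f\|^2\le\frac1W\sum_{i,\sigma}w(\sigma)\sum_{\{j,l\}\subseteq A}\frac{\lambda_{ij}\lambda_{il}}{\kappa_{jl}}(f^j-f^l)^2 .$$
The same sum with $z$ in place of $\kappa_{jl}$ equals $\sum_i\|f-K_if\|^2$. Hence
$$\|f\|^2\le(1+2\lambda_{\max})\sum_i\|f-K_if\|^2,$$
which is the stated gap. $\square$

## References

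[1] B.-N. Vo, B.-T. Vo, and H. G. Hoang, "An efficient implementation of the generalized labeled multi-Bernoulli filter," *IEEE Trans. Signal Process.*, vol. 65, no. 8, pp. 1975–1987, 2017.

[2] B.-T. Vo and B.-N. Vo, "Labeled random finite sets and multi-object conjugate priors," *IEEE Trans. Signal Process.*, vol. 61, no. 13, 2013.

[3] C. Shim, B.-T. Vo, B.-N. Vo, J. Ong, and D. Moratuwage, "Linear complexity Gibbs sampling for generalized labeled multi-Bernoulli filtering," *IEEE Trans. Signal Process.*, vol. 71, pp. 1981–1994, 2023.

[4] S. Oh, S. Russell, and S. Sastry, "Markov chain Monte Carlo data association for multi-target tracking," *IEEE Trans. Autom. Control*, vol. 54, no. 3, 2009.

[5] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, no. 6, 1989.

[6] Z. Chen, K. Liu, and E. Vigoda, "Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion," in *Proc. STOC*, 2021.

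[7] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang, "Faster mixing of the Jerrum-Sinclair chain," arXiv:2504.02740, 2025.

[8] X. Chen, Z. Chen, and X. Zhang, "Degree-free spectral independence for log-concave Holant measures," arXiv:2609.18835, 2026.

[9] T. Miao and Y. Yin, "Sampling matchings in near-linear time," arXiv:2609.21936, 2026.

[10] X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724, 2026.

[11] X. Chen, H. Guo, E. Vigoda, and X. Yang, "An $\widetilde O(n^3)$-time FPRAS for the permanent," arXiv:2609.20717, 2026.

[12] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136, 2024.

[13] A. Blanca and M. T. Rafid, "Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy," arXiv:2609.05750, 2026.

[14] B. He, C. De Sa, I. Mitliagkas, and C. Ré, "Scan order in Gibbs sampling: Models in which it matters and bounds on how much," arXiv:1606.03432, 2016.

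[15] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, "Spectral gap estimates for interacting particle systems via a Bochner-type identity," *J. Funct. Anal.*, vol. 232, 2006.

[16] L. Schiller, "Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: Rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core," arXiv:2611.12444, 2026.

[17] O. S. Rothaus, "Hypercontractivity and the Bakry-Emery criterion for compact Lie groups," *J. Funct. Anal.*, vol. 65, 1986.

[18] L. Saloff-Coste, "Lectures on finite Markov chains," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Math., vol. 1665. Springer, 1997.

[19] A. Anshu, I. Arad, and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Phys. Rev. B*, vol. 93, 205142, 2016.
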